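# Polynomial Mixing of Global Consensus Monte Carlo in Smooth Gaussian Single-Index Models with Order $d^{\max(1,k/2)}$ Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global consensus Monte Carlo gives each likelihood term its own noisy copy of the parameter. We show that this relaxation can remove the barriers of a non-log-concave posterior, once the strength of association is itself given a prior. We consider well-specified single-index models with Gaussian covariates, a uniform prior on the sphere in $\mathbb R^d$, and any known, non-trivial log-likelihood with bounded derivatives. Let $k$ be the generative exponent of the model. If $d$ and $n/d^{\max(1,k/2)}$ exceed a constant, then with high probability the Gibbs sampler for our instrumental model mixes in polynomially many iterations from every starting point. Conditioning its invariant law on an event of non-negligible probability gives the exact posterior. The sample exponent matches the statistical query and low-degree lower bounds for merely estimating the parameter. The result extends to a fixed number of indices under a rank condition. In contrast, we give a logistic model in this class for which simulated tempering with local moves needs exponential time, however large $n/d$ is.

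## 1 Introduction

Suppose that a posterior distribution has the form

$$\pi(\mathrm dz)\propto\mu(\mathrm dz)\prod_{j=1}^n f_j(z).\tag{1}$$

Rendell et al. (2021) attach a proxy $X_j$ for $z$ to each term $f_j$, and tie the proxies to $z$ through Markov kernels of width $\lambda$. They regard $\lambda$ as trading bias against mixing. They expect the method to be most useful in high dimensions, when the individual terms are weakly informative and far from Gaussian, and they suggest that varying $\lambda$ may help with multimodality. Their analysis concerns a Gaussian example, and the subsequent mixing theory relies on convexity.

We prove a strong form of this expectation for index models, in which $f_j$ depends on $z$ through its inner product with a covariate. These models include generalised linear models with non-monotone links. Their likelihoods can have spurious local maxima that persist as $n\to\infty$. Even without such maxima, the signal near a typical draw from the prior can be much weaker than the noise.

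Each single-index model has an integer $k$, its *generative exponent*. Efficient estimation is possible with order $d^{\max(1,k/2)}$ observations, and is believed to be impossible with a smaller exponent (Damian et al., 2024). Under the smoothness assumption stated below, we show that at this sample size a single Gibbs sampler mixes from every initial state and yields samples from (1). It needs no preliminary estimate, annealing schedule or estimated normalising constants.

The main observation is that the instrumental model is a normalised statistical model, so the data can determine $\lambda$. Integrating $\lambda$ out essentially replaces the expected log-likelihood by a mutual information. The data processing inequality makes this monotone in the correlation with the true parameter.

Section 2 gives the sampler, the theorem and a comparison with earlier work. Section 3 contains examples, including the lower bound for tempering, and Section 4 concludes. The theorem is proved in the supplement that follows.

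## 2 The instrumental model and its Gibbs sampler

We write $|\cdot|$ for the Frobenius norm and $\|\cdot\|$ for the operator norm. The monic Hermite polynomials are denoted by $\mathrm{He}_l$.

### 2.1 The statistical model

Fix $r\ge1$. Let $\mathsf E=\{z\in\mathbb R^{d\times r}:z^\top z=I\}$, and let $\mu$ be uniform on $\mathsf E$. The principal case is $r=1$, where $\mathsf E$ is the unit sphere. For an unknown $\theta\in\mathsf E$ we observe independent pairs

$$a_j\sim\mathcal N(0,I_d),\qquad y_j\sim p(\cdot\mid\theta^\top a_j),\qquad j=1,\dots,n.$$

The conditional density $p$ is known and does not depend on $d$ or $n$. Thus $f_j(x)=p(y_j\mid x^\top a_j)$, which is defined for all $x\in\mathbb R^{d\times r}$. We write $(a,y)$ for a generic observation and $u=\theta^\top a$.

**Assumption 1.** The density $p$ is positive. Each derivative of positive order of $u\mapsto\log p(y\mid u)$ is bounded uniformly in $(y,u)$.

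For $r=1$ put $\zeta_l(y)=\mathbb E[\mathrm{He}_l(u)\mid y]$. The generative exponent $k$ is the least $l\ge1$ with $\zeta_l\ne0$. It is finite unless $y$ is independent of $u$. For general $r$ put $\zeta_1(y)=\mathbb E[u\mid y]$ and $\Sigma=\mathbb E[\zeta_1\zeta_1^\top]$.

**Assumption 2.** Either $r=1$ and $y$ is not independent of $u$, or $r\ge2$ and $\Sigma$ is non-singular. In the second case we set $k=1$.

For $r=1$ this excludes only the uninformative model. For $r\ge2$ it is the rank condition of sliced inverse regression (Li, 1991).

### 2.2 The instrumental model

The association parameter is an $r\times r$ matrix $R$ with $\|R\|\le1$, and $\Lambda=I-R^\top R$ plays the role of $\lambda$. Fix a small constant $\epsilon>0$ and define

$$s(t)=1+\tfrac12\tanh(2t),\qquad s_j=s\Big(\epsilon\,\frac{|a_j|^2-d}{\sqrt d}\Big),\qquad\kappa_j=\frac{s_j}{|a_j|^2}.$$

Let $K_j^{(R)}(z,\cdot)$ be the law of $zR+\sqrt{\kappa_j}\,G\Lambda^{1/2}$, where $G$ is a standard Gaussian $d\times r$ matrix.

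The prior $\varpi$ of $R$ is the law of $OP$, where $O$ is a uniform orthogonal matrix and $P$ is independent of $O$. With probability $1/2$ we take $P=I$. Otherwise $P$ is uniform on the symmetric matrices with $\rho_0I\preceq P\preceq I$, where $\rho_0=\epsilon^k$. The instrumental posterior is

$$\tilde\pi(\mathrm dz,\mathrm dR,\mathrm dx_{1:n})\propto\mu(\mathrm dz)\,\varpi(\mathrm dR)\prod_{j=1}^nK_j^{(R)}(z,\mathrm dx_j)f_j(x_j).\tag{2}$$

Put $q(y\mid w,V)=\mathbb E\,p(y\mid w+V^{1/2}g)$ with $g\sim\mathcal N(0,I_r)$. Integrating out $x_j$ gives the smoothed term

$$f_j^{(R)}(z)=q(y_j\mid R^\top z^\top a_j,\;s_j\Lambda).$$

Let $\Pi$ be the law of $W=ZR$ under (2). The event $W\in\mathsf E$ is the event $\Lambda=0$ of exact consensus.

### 2.3 The sampler and its mixing time

**Algorithm 1.** Choose any $Z^0\in\mathsf E$. For $i=1,2,\dots$, with $z=Z^{i-1}$:

1. Draw $R$ from the law proportional to $\varpi(\mathrm dR)\prod_jf_j^{(R)}(z)$.
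2. Independently for each $j$, draw $X_j$ from the law proportional to $K_j^{(R)}(z,\mathrm dx)f_j(x)$.
3. If $\Lambda=0$, set $Z^i=z$. Otherwise draw $Z^i$ from the von Mises–Fisher law proportional to
$$\exp\Big\{\operatorname{tr}\Big(z'^\top\sum_j\kappa_j^{-1}X_j\Lambda^{-1}R^\top\Big)\Big\}\mu(\mathrm dz').$$
4. Record $W^i=Z^iR$.

This is the two-block Gibbs sampler for $Z$ and $(R,X_{1:n})$. Step 1 takes place in the fixed dimension $r^2$, and each draw in Step 2 is Gaussian outside $r$ coordinates. We count iterations and take the conditional draws to be exact.

**Theorem 1.** *Under Assumptions 1 and 2 there are $\epsilon_0,C>0$ such that, for every $\epsilon\in(0,\epsilon_0]$, there is a constant $A$ with the following property. Let $\theta\in\mathsf E$, $d\ge A$ and*

$$n\ge A\,d^{\max(1,k/2)}.$$

*(a) With probability at least $1-A/d$ over the data, for all $\delta\in(0,1/2)$,*

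$$\sup_{Z^0\in\mathsf E}\|\operatorname{Law}(W^i)-\Pi\|_{\rm TV}\le\delta\qquad\text{whenever } i\ge n^C\log(1/\delta).$$

*(b) We have $\Pi(\cdot\mid\mathsf E)=\pi$. For each $\delta'\in(0,1)$, with probability at least $1-\delta'$ over the data, $\Pi(\mathsf E)\ge\delta'/2$.*

On these events, take $\delta\le\delta'/4$ and repeat the run until its final state lies in $\mathsf E$. This needs at most $4/\delta'$ runs on average. It returns a sample within $4\delta/\delta'$ of $\pi$ in total variation.

### 2.4 The role of the regularisation parameter

For $z\in\mathsf E$ put $M=z^\top\theta$ and $\omega=z^\top a$. For $\|R\|\le1$, let $Q_R$ be the law under which $\omega\sim\mathcal N(0,I_r)$ and $y\sim q(\cdot\mid R^\top\omega,I-R^\top R)$.

Since $u\mid\omega\sim\mathcal N(M^\top\omega,I-M^\top M)$, the true law of $(y,\omega)$ is $Q_M$. So when $s_j=1$, the instrumental model for $(y,\omega)$ is correctly specified at *every* $z$, provided that $R=M$. Its expected log-likelihood is, up to a constant,

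$$L^\circ(zR)=\mathrm{KL}(Q_M\|Q_0)-\mathrm{KL}(Q_M\|Q_R).\tag{3}$$

Step 1 nearly eliminates the second term. The first is the mutual information between $y$ and $z^\top a$, which for $r=1$ increases with $|M|$.

For $k\ge3$ this is not enough, because the mutual information is very flat near $M=0$. The factors $s_j$ deal with this region. They correlate the variance of each proxy with $u_j^2$ at order $d^{-1/2}$. This creates curvature of order $d^{-(k-2)/4}$ when $k$ is even, and a slope of order $d^{-(k-1)/4}$ when $k$ is odd. The curvature dominates the sampling noise uniformly. The slope dominates it after averaging over the directions orthogonal to $\theta$.

### 2.5 Related approaches

The instrumental model is due to Rendell et al. (2021) and, independently, Vono et al. (2019). Vono et al. (2022) obtain mixing bounds under convexity assumptions. Products of separately smoothed terms are also used for annealing in simulation-based inference (Geffner et al., 2023; Touron et al., 2026). Treating the relaxation as a random variable follows simulated tempering (Marinari and Parisi, 1992).

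For non-log-concave posteriors in high dimensions, Nickl and Wang (2024) obtain polynomial bounds from a sufficiently accurate initial estimate. Bandeira et al. (2023) show that local chains can need exponential time from a cold start. Woodard et al. (2009) give general conditions under which tempering is slow.

Damian et al. (2024) introduced the generative exponent. They proved statistical query and low-degree lower bounds with sample exponent $k/2$, and gave a matching spectral estimator. These lower bounds are evidence, not an unconditional proof, that the exponent in Theorem 1 is optimal. Their estimator could also be used to initialise a local sampler. Theorem 1 shows that no such separate stage is needed.

Plain gradient methods have less favourable thresholds (Ben Arous et al., 2020, 2021). Smoothing or replication is known to improve them (Anandkumar et al., 2017; Biroli et al., 2020; Damian et al., 2023), and the scale $d^{-1/4}$ in our proof comes from that literature. The importance of the covariate norm is explained by Joshi et al. (2025).

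The closest results for Markov chains are those of Wei et al. (2026), for single-index models and tensor PCA, and Das and Schramm (2026), for tensor PCA. They reach the corresponding estimation threshold by extracting an estimate or warm start from time averages of a high-temperature chain. Those are recovery guarantees. Theorem 1 gives mixing from the worst initial state, and samples from the posterior.

## 3 Examples

### 3.1 Models covered by the theorem

Let $g$ have bounded derivatives of every positive order. Assumption 1 holds for logistic regression with log-odds $g(u)$, and for $y=g(u)+\text{noise}$ with logistic or Student noise.

Every exponent $k$ occurs. Take $p(1\mid u)=1/2+\psi(u)$, where $\psi$ is small, smooth and compactly supported. Choose $\psi$ orthogonal, under the Gaussian law, to $\mathrm{He}_1,\dots,\mathrm{He}_{k-1}$ but not to $\mathrm{He}_k$.

For $r\ge2$, consider the network $y=\sum_iw_i\tanh(u_i)+\text{logistic noise}$, where the $|w_i|$ are distinct and non-zero. Suppose that $\Sigma v=0$. Then $\sum_iv_i\chi(tw_i)=0$ for small $t$, where

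$$\chi(t)=\mathbb E[u_1e^{t\tanh u_1}]\big/\mathbb E[e^{t\tanh u_1}].$$

This function is analytic, odd and non-zero. It is $O(\sqrt{|t|})$, because the tilted law has relative entropy at most $2|t|$. Hence it is not a polynomial. So $\sum_iv_iw_i^l=0$ for infinitely many $l$, which forces $v=0$. Assumption 2 therefore holds.

### 3.2 A logistic model for which tempering fails

Let $\pi_\beta\propto\mu\prod_jf_j^\beta$, and write $m=z^\top\theta$.

**Proposition 1.** *There is a logistic model with $r=1$ and $k=2$ that satisfies Assumptions 1 and 2, and there are constants $m_0,c,A>0$, with the following property. Put $U=\{|m|<2m_0\}$ and $U'=\{2m_0\le|m|\le3m_0\}$. If $d\ge A$ and $n\ge Ad$, then with probability at least $1-Ae^{-d}$,*

$$\pi(U)\le e^{-cn},\qquad\pi_\beta(U')\le e^{-cd}\,\pi_\beta(U)\quad\text{for all }\beta\ge0.$$

*Proof.* Let $\varsigma$ be the logistic function and put $g_0=2\cdot\mathbf 1_{|u|<1}+6\cdot\mathbf 1_{|u|>2}$. Direct integration gives

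$$\mathbb E[g_0\,\mathrm{He}_2]=0.327\ldots,\qquad\mathbb E[\varsigma(g_0)\,\mathrm{He}_2]=-0.076\ldots.$$

Take as log-odds an even mollification $g$ of $g_0$ that preserves these signs. Then $\zeta_1=0$ and $\zeta_2\neq0$.

Up to a constant, the expected log-likelihood is $\operatorname{Cov}(\varsigma(g(u)),g(z^\top a))$. By Hermite expansion this equals $-c_0m^2+O(m^4)$ with $c_0>0$. For small $m_0$ its supremum on $U'$ is therefore strictly below its infimum on $U_0=\{|m|\le m_0\}$. Lemma 1 of the supplement transfers this to the empirical log-likelihood. Hence

$$\pi_\beta(U')/\pi_\beta(U)\le\mu(U')/\mu(U_0)\le e^{-cd}.$$

The expected log-likelihood is maximised only at $m=\pm1$. By Lemma 1 again, the likelihood on a fixed cap around $\theta$ exceeds that on $U$ by a factor $e^{2cn}$. The cap has prior mass at least $e^{-Cd}$, which gives the first bound. ∎

Now consider any simulated tempering chain whose steps move $\pm z$ by at most $m_0$. Suppose that its invariant law gives weight $w_0$ to $\beta=0$, and start it from the prior at that level. Its law is always at most $1/w_0$ times the invariant law, and it can leave $U$ only through $U'$. So it leaves $U$ within $t$ steps with probability at most $(t+1)e^{-cd}/w_0$, whatever the temperature ladder. Similarly, any $\pi$-invariant chain with such steps has conductance at most $e^{-cd}$. Algorithm 1 mixes in polynomially many iterations on the same model.

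## 4 Conclusion

For smooth Gaussian single-index models, the global consensus relaxation removes barriers that tempering cannot, and it does so at the conjectured optimal sample exponent. An atom in the prior at exact consensus removes the bias.

The proof uses Gaussian covariates, a correctly specified known likelihood, and the uniform prior. Assumption 1 excludes Gaussian response noise, whose score is unbounded in $y$. We have not optimised the exponent $C$, and we have not treated several indices without the rank condition.

## Supplement: theoretical analysis

### S1 Preliminaries

Constants $C,c>0$ depend only on $p$ and $r$. A subscript $\epsilon$ allows dependence on $\epsilon$ as well. We first choose small constants $\delta_0$ and $\rho_1$, then $\epsilon$, then a small $m_2$, and finally a large $A$. Since $n\ge A$, factors $C_\epsilon$ can be absorbed into $n^C$. Put $\tau=\sqrt{d/n}$, so that

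$$\tau\le A^{-1/2}d^{-\max(k-2,0)/4}.\tag{4}$$

We use two standard facts about measures on convex subsets of Euclidean space.

- **(F1)** If $\nu$ is log-concave with support of diameter at most 2, then $\inf_t\int|\phi-t|\,\mathrm d\nu\le C\int|\nabla\phi|\,\mathrm d\nu$ for Lipschitz $\phi$ (Lovász and Simonovits, 1993).
- **(F2)** If $\nu_i\propto e^{H_i}$ on a common convex set and $\nabla^2H_1\preceq-BI$, then the Wasserstein distance satisfies $\mathcal W_1(\nu_1,\nu_2)\le\sup|\nabla(H_1-H_2)|/B$. This combines the log-Sobolev and transport inequalities (Bakry and Émery, 1985; Otto and Villani, 2000).

Let $h=\log q$. By Assumption 1, each derivative of $p$ in $u$ is bounded by a multiple of $p$. Since $\partial_Vq=\frac12\nabla_w^2q$, each derivative of positive order of $h(y,w,V)$ in $(w,V)$ is bounded on $0\preceq V\preceq2I$. Also $q(y\mid w,V)\le p(y\mid0)e^{C(1+|w|)}$, which justifies the differentiations under integrals below.

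On the convex body $\mathsf B=\{W\in\mathbb R^{d\times r}:\|W\|\le1\}$ define

$$\hat L(W)=\frac1n\sum_j\Big[h\big(y_j,W^\top a_j,s_j(I-W^\top W)\big)-h(y_j,0,I)\Big].$$

Put $L=\mathbb E\hat L$ and $\mathcal E=\hat L-L$. The function $L^\circ$ in (3) is $L$ with $s_j$ replaced by 1. Since $\mathbb E(s_j-1)^2\le C\epsilon^2$,

$$\|L^\circ\|_{C^3}\le C,\qquad\|L-L^\circ\|_{C^2}\le C\epsilon.\tag{5}$$

These norms are suprema of derivatives in unit directions. The $(z,R)$-marginal of (2) is proportional to $e^{n\hat L(zR)}\mu(\mathrm dz)\varpi(\mathrm dR)$. We call its $z$-marginal $\bar\pi$.

**Lemma 1.** *Let $g(a,y,w,\Omega)$ be bounded, and Lipschitz in $(w,\Omega)$, with constants at most $C$. Put $\tilde a=(1,a)$. With probability at least $1-Ce^{-d}$, the empirical mean of*

$$g(a,y,W^\top a,W^\top W)\,\langle v_1,\tilde a\rangle\langle v_2,\tilde a\rangle$$

*is within $C\tau$ of its expectation, uniformly over $W\in\mathsf B$ and $|v_1|,|v_2|\le1$. In particular, with such probability, $\|\mathcal E\|_{C^2}\le C\tau$ and $\max_j|a_j|^2\le Cn$.*

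*Proof.* Let $\Delta$ be the difference of two such functions whose parameters $(W,v_1,v_2)$ are within $t$ of each other. Then $\|\Delta\|_{L^4}\le Ct$ and $\|\Delta\|_{L^l}\le Cl$. By Cauchy–Schwarz, $\mathbb E|\Delta|^l\le Ct^2\,l!\,C^{l-2}$ for $l\ge2$. Bernstein's inequality bounds the centred empirical mean of $\Delta$ by $C(t\sqrt{x/n}+x/n)$, except with probability $2e^{-x}$.

Chain through nets of mesh $2^{-l}$, which have at most $e^{Cdl}$ points, taking $x=C'dl$. Stop at mesh $\tau^2$. The total error is at most $C\tau+C\tau^2\log^2(1/\tau)\le C\tau$.

It remains to pass from the last net to all parameters. The Gaussian operator norm bound and a union bound give, with probability at least $1-Ce^{-d}$,

$$\Big\|\sum_{j\in J}\tilde a_j\tilde a_j^\top\Big\|\le C\big(d+|J|\log(en/|J|)\big)\quad\text{for all non-empty }J\subseteq\{1,\dots,n\}.$$

Moving $v_1$, $v_2$ or $W^\top W$ by $C\tau^2$ therefore changes the empirical mean by at most $C\tau^2$. Moving $W$ by $\tau^2$ changes $W^\top a_j$ by more than $\tau$ for at most $Cd$ indices. These indices contribute $C\tau^2\log(1/\tau)$, and the others contribute $C\tau$. The expectation changes by at most $C\tau^2$.

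Finally, $\hat L(0)$ and the first two derivatives of $\hat L$ are bounded linear combinations of such empirical means. ∎

We work on this event from now on. Let $\mathcal R$ be the support of $\varpi$. By moving $P$ slightly towards $I/2$, one sees that for every $R\in\mathcal R$,

$$\varpi\{R':|R'-R|\le C/n,\ \Lambda'\succeq I/n\}\ge n^{-C}.\tag{6}$$

Since $\hat L$ is $C$-Lipschitz, it follows that

$$n^{-C}\le\frac{\int e^{n\hat L(zR)}\varpi(\mathrm dR)}{\max_{R\in\mathcal R}e^{n\hat L(zR)}}\le1.\tag{7}$$

Call $R$ *active at* $z$ if $\hat L(zR)$ is within $\tau$ of its maximum over $\mathcal R$. By (7),

$$\tilde\pi(R\text{ is not active}\mid z)\le n^Ce^{-n\tau}\le e^{-\sqrt n}.\tag{8}$$

For fixed $R$, consider the tangent vector field

$$\xi(z)=(I-zz^\top)\theta R^{-1}$$

on $\mathsf E$. We also write $\xi$ for differentiation along this field, with $\hat L$, $L$ and $\mathcal E$ evaluated at $zR$. The derivative of $\xi$ vanishes in directions that fix the column space of $z$. Summing over the remaining $(d-r)r$ directions gives $\operatorname{div}\xi=-(d-r)\operatorname{tr}(MR^{-1})$. Therefore, for Lipschitz $\phi$,

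$$\int\phi\,\Gamma\,e^{n\hat L}\mathrm d\mu=-\int(\xi\phi)\,e^{n\hat L}\mathrm d\mu,\qquad\Gamma=n\,\xi\hat L-(d-r)\operatorname{tr}(MR^{-1}).\tag{9}$$

The quantities $|\xi|$, $|\Gamma|$ and $|\xi\Gamma|$ are at most $n^C$. We shall use (9) in the manner of the Lyapunov method of Bakry et al. (2008).

### S2 The bulk of the parameter space

Call the model *symmetric* if $r=1$ and $p(y\mid u)$ is even in $u$ for almost every $y$. This forces $k$ to be even.

**Lemma 2.** *Fix $\delta>0$. Let $\epsilon$ be small enough, and then $A$ large enough. If $R$ is active at $z$, then $R$ is within $\delta$ of $M$, or of $\pm M$ in the symmetric case. Suppose also that $M$ is at distance at least $\delta$ from the orthogonal matrices, and that $|M|\ge\delta$ if $k\ge2$. Then $|\Gamma|\ge3$, and $\Gamma\ge3$ if $k$ is odd.*

*Proof.* The set $\mathcal R$ contains a matrix within $C\epsilon$ of $M$. By (3), (5) and Lemma 1, an active $R$ therefore has $\mathrm{KL}(Q_M\|Q_R)\le C(\epsilon+\tau)$. This divergence is continuous on a compact set of pairs $(M,R)$, and does not depend on $d$. For the first claim it suffices to identify its zeros.

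Under $Q_R$ we have $\mathbb E[\omega\mid y]=R\zeta_1(y)$. So if $k=1$, then $Q_R=Q_M$ implies $R=M$. If $r=1$, then $\mathbb E[\mathrm{He}_l(\omega)\mid y]=R^l\zeta_l(y)$, so $Q_R=Q_M$ implies $|R|=|M|$. If moreover $R=-M\ne0$, all odd $\zeta_l$ vanish and the model is symmetric.

Write $h_R=h(y,R^\top\omega,I-R^\top R)$, and let $\nabla$ act on the second argument of $h$. The field $\xi$ leaves $W^\top W$ fixed, and moves $W^\top a$ with velocity $e=u-M^\top\omega$. Gaussian integration by parts gives $\mathbb E[e\mid y,\omega]=(I-M^\top M)\nabla h_M$. Hence

$$\xi L^\circ=J(M,R):=\mathbb E_{Q_M}\big[\nabla h_R^\top(I-M^\top M)\nabla h_M\big].$$

Clearly $J(M,M)\ge0$. Suppose that $J(M,M)=0$, so that $\mathbb E[e\mid y,\omega]=0$.

- If $k=1$, then $0=\mathbb E[e\mid y]=(I-M^\top M)\zeta_1(y)$. So $M$ is orthogonal.
- If $r=1$ and $0<|M|<1$, then $\nabla h_M=0$. So $y$ and $\omega$ are independent, which contradicts $M^k\zeta_k\ne0$.

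Thus $J(M,M)>0$ on the stated compact set. In the symmetric case $J(M,-M)=-J(M,M)$. By continuity, $|J(M,R)|\ge c(\delta)$ for active $R$, with positive sign if $k$ is odd. Finally,

$$\Gamma/n=J(M,R)+O(\epsilon+\tau+\tau^2/\rho_0).\qquad∎$$

### S3 A neighbourhood of the true parameter

Call a function or set on $\mathsf E$ *invariant* if it depends only on the column space of $z$. Choose coordinates in which $\theta=\binom I0$. For $T\in\mathbb R^{(d-r)\times r}$ put

$$z(T)=\binom IT(I+T^\top T)^{-1/2}.$$

Under $\mu$, the column space is that of $z(T)$, where $T$ has density proportional to $\det(I+T^\top T)^{-d/2}$. Let $\mathsf N$ be the invariant set $\{|T|\le\delta_0\}$.

**Lemma 3.** *For small $\delta_0$ and every invariant Lipschitz $\phi$,*

$$\inf_t\int_{\mathsf N}|\phi-t|\,\mathrm d\bar\pi\le n^C\int_{\mathsf N}|\nabla\phi|\,\mathrm d\bar\pi.$$

*Proof.* The function $L^\circ$ is the expected log-likelihood of the model $y\sim q(\cdot\mid W^\top a,I-W^\top W)$, which is correct at $W=\theta$. Hence $\nabla L^\circ(\theta)=0$ and $\nabla^2L^\circ(\theta)[\Delta,\Delta]=-\mathbb E\,\dot\ell_\Delta^2$, where $\dot\ell_\Delta$ is the score in the direction $\Delta$. Derivatives at the boundary of $\mathsf B$ are defined by continuity.

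In this model $\mathbb E_W[a\,\zeta_1(y)^\top]=W\Sigma$. For $r=1$ and unit $v$ we also have

$$\mathbb E_W[\mathrm{He}_k(\langle v,a\rangle)\zeta_k(y)]=\langle v,W\rangle^k\,\mathbb E\zeta_k^2.$$

Differentiate these identities at $\theta$ in a unit direction $\Delta$. If $k=1$, take the inner product of the first with $\Delta$. Otherwise use the second, with $v$ chosen so that $|\langle v,\theta\rangle|$ and $|\langle v,\Delta\rangle|$ are at least $2^{-1/2}$. In both cases Cauchy–Schwarz gives $\mathbb E\,\dot\ell_\Delta^2\ge c$.

Now write $W=z(T)e^SP$, with $S$ skew-symmetric and $P\preceq I$ symmetric. Near $(0,0,I)$ the first three derivatives of this map are bounded independently of $d$. Its differential at that point is an isometry. By (5) and Lemma 1, there is $\delta_1>0$ such that $n\hat L$ has Hessian at most $-cnI$ on the convex set

$$|T|,\ |S|,\ |P-I|\le\delta_1,\qquad P\preceq I.$$

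In these coordinates, the log-densities of $\mu$ and of the continuous part of $\varpi$ have Hessians $O(d)$. So the continuous part of the $(z,R)$-marginal is log-concave on this set. By Prékopa's theorem, so is the marginal density of $T$ under this restricted measure.

Take $\delta_0$ much smaller than $\delta_1$. For $|T|\le\delta_0$, Lemma 2 provides a maximiser of $R\mapsto\hat L(z(T)R)$ with $|S|,|P-I|\le\delta_1/2$. The restricted integral over $(S,P)$ therefore also satisfies (7). So on $\mathsf N$, the density of $T$ under $\bar\pi$ is within a factor $n^C$ of a log-concave function. Now apply (F1). ∎

### S4 The equator

In this section $r=1$ and $k\ge2$. We write $m=M$, $\rho=R$ and $\bar m=|m|+d^{-1/4}$. Subscripts on $h$ and $q$ denote derivatives, and $v$ is the variance argument.

Give the derivative $\partial_w^l\partial_v^{l'}$ the *weight* $l+2l'$. At $(w,v)=(0,1)$ we have $\partial_w^l\partial_v^{l'}q/q=2^{-l'}\zeta_{l+2l'}$. Therefore

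$$\partial_w^l\partial_v^{l'}h(y,0,1)=\begin{cases}0,&0<l+2l'<k,\\2^{-l'}\zeta_k(y),&l+2l'=k.\end{cases}\tag{10}$$

**Lemma 4.** *For small $\rho_1$, if $|m|\le\rho_1$ and $\rho_0\le|\rho|\le\rho_1$, then*

$$\xi L\ge c_\epsilon\bar m^{k-1}\quad(k\text{ odd}),\qquad\xi\xi L\ge c_\epsilon\bar m^{k-2}\quad(k\text{ even}).$$

*Proof.* Write $z=m\theta+\sqrt{1-m^2}\,x$ with $x\perp\theta$. Put $t=\langle x,a\rangle$ and $\sigma=(|a|^2-u^2-d)/\sqrt d$. The pair $(t,\sigma)$ is independent of $(u,y)$, and its moments are bounded uniformly in $d$. Set

$$\alpha=\rho m,\qquad\gamma=\rho\sqrt{1-m^2},\qquad\beta=\epsilon^{1/2}d^{-1/4},\qquad\eta=|\alpha|+\beta.$$

For large $d$ we have $c_\epsilon\bar m\le\eta\le2|\rho|$. Define $\Phi(y,w,b)=h(y,w,(1-\rho^2)s(b))-h(y,0,1)$. Then

$$L=\mathbb E\,\Phi(y,\ \gamma t+\alpha u,\ \epsilon\sigma+\beta^2u^2).$$

Let $\mathbb D$ denote an expectation minus the same expectation with $u$ replaced by an independent standard Gaussian. After this replacement, the expression for $L$ does not depend on $m$, by rotation invariance. So, up to a function of $\rho$, $L$ equals

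$$\Psi(\alpha,\gamma)=\mathbb D\,\Phi(y,\gamma t+\alpha u,\epsilon\sigma+\beta^2u^2).$$

By the definition of $k$, $\mathbb D[u^lF(y,t,\sigma)]$ vanishes for $l<k$ and equals $\mathbb E[\zeta_kF]$ for $l=k$.

For $1\le i+j\le2$, differentiate $\Psi$ and expand in the increments $(\alpha u,\beta^2u^2)$. This gives

$$\partial_\alpha^i\partial_\gamma^j\Psi=\sum_{l+2l'=k-i}\frac{\alpha^l\beta^{2l'}}{l!\,l'!}\,\mathbb E\big[\zeta_k(y)\,t^j\,\partial_w^{i+j+l}\partial_b^{l'}\Phi(y,\gamma t,\epsilon\sigma)\big]+O(\eta^{k-i+1}).$$

In particular $\partial_\alpha^i\partial_\gamma^j\Psi=O(\eta^{k-i})$. When $j=0$, (10) and $s'(0)=1$ show that the expectation is $2^{-l'}\mathbb E\zeta_k^2+O(|\rho|+\epsilon)$. Take $\epsilon\le\rho_1$. With $g$ a standard Gaussian, we obtain

$$\partial_\alpha^i\Psi=\frac{\mathbb E\zeta_k^2}{(k-i)!}\,\mathbb E(\alpha+\beta g)^{k-i}+O(\rho_1\eta^{k-i}).$$

If $k-i$ is even and $\rho_1$ is small, this is at least $c\eta^{k-i}$.

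Since $\xi m=(1-m^2)/\rho$, we have

$$\xi\alpha=1-m^2,\qquad|\xi\gamma|\le1,\qquad|\xi\xi\alpha|\le2|m/\rho|,\qquad|\xi\xi\gamma|\le1/|\rho|.$$

Using $\eta\le2|\rho|$, the chain rule gives

$$\xi L=(1-m^2)\partial_\alpha\Psi+O(\eta^k),\qquad\xi\xi L=(1-m^2)^2\partial_\alpha^2\Psi+O(\rho_1\eta^{k-2}).\qquad∎$$

For even $k$ this is sufficient. Lemma 1 gives $|\xi\xi\mathcal E|\le C_\epsilon\tau$. So by (4), throughout the region of Lemma 4,

$$\xi\Gamma\ge n\big(c_\epsilon d^{-(k-2)/4}-C_\epsilon\tau\big)\ge1.\tag{11}$$

For odd $k$, the uniform bound $|\xi\mathcal E|\le C\tau$ is too large near $m=0$. The next two lemmas gain a factor $\bar m$ by averaging.

**Lemma 5.** *Let $k\ge3$ be odd. There is $m_2=m_2(\epsilon)>0$ such that every active $\rho$ satisfies $|\rho|\le2\rho_0$ when $|m|\le m_2$. Moreover, with probability at least $1-C_\epsilon/d$, the projection $b$ of $\nabla\mathcal E(0)$ on $\theta^\perp$ satisfies $|b|\ge c\,\epsilon^{(k-1)/2}\tau$.*

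*Proof.* Take independent $y\sim q_0=q(\cdot\mid0,1)$, $t\sim\mathcal N(0,1)$ and $\sigma\sim\mathcal N(0,2)$. Put $w=\rho t$ and $v=(1-\rho^2)s(\epsilon\sigma)$. Define the even function

$$L_0(\rho)=\mathbb E[h(y,w,v)-h(y,0,1)].$$

Since $h$ is Lipschitz, the central limit theorem gives $L(\rho z)=L_0(\rho)+O(|m|)+o(1)$ as $d\to\infty$, uniformly in $\rho$. Integration by parts in $t$ gives

$$L_0'(\rho)=-\rho\,\mathbb E h_w^2-\rho\,\mathbb E\big[(s(\epsilon\sigma)-1)\,q_{ww}/q\big].$$

Put $N=|w|+|v-1|^{1/2}$ and $\varrho=|\rho|+\sqrt\epsilon$. By (10),

$$h_w=\zeta_k(y)\sum_{l+2l'=k-1}\frac{w^l\,((v-1)/2)^{l'}}{l!\,l'!}+O(N^k).$$

We have $v-1=\epsilon\sigma-\rho^2+O(\varrho^4(1+\sigma^2))$. With $\epsilon\sigma-\rho^2$ in place of $v-1$, the sum is homogeneous of degree $k-1$ in $(\rho,\sqrt\epsilon)$. Because $k-1$ is even, it is a non-zero polynomial in $(t,\sigma)$ whenever $(\rho,\epsilon)\ne0$. Hence, for small $\varrho$,

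$$\mathbb Eh_w^2\ge c\varrho^{2k-2}.\tag{12}$$

Since $\int q_{ww}\,\mathrm dy=0$, the mean of $q_{ww}/q$ over $y$ equals that of $(q_{ww}/q)(1-q/q_0)$. By (10), the latter is $O(N^{k-2}N^ke^{CN})$. So the second expectation in $L_0'$ is $O(\epsilon\varrho^{2k-2})$.

Thus $L_0$ is strictly decreasing on $[0,\rho_1]$ for small $\rho_1$. When $|m|\le\rho_1/2$, Lemma 2 confines active values to $|\rho|\le\rho_1$. The first claim follows by making $m_2$, $\tau$ and the $o(1)$ term small compared with $L_0(\rho_0)-L_0(2\rho_0)$.

Let $a_j^\perp$ be the projection of $a_j$ on $\theta^\perp$. Then $b=n^{-1}\sum_jh_w(y_j,0,s_j)a_j^\perp$. The summands are symmetric and their scalar factors are bounded. By (12) at $\rho=0$, we have $\mathbb E|b|^2\ge c\epsilon^{k-1}\tau^2$ for large $d$. Expanding the square gives

$$\operatorname{Var}|b|^2\le C(d^2/n^3+d/n^2)\le C\tau^4/d.$$

Chebyshev's inequality completes the proof. ∎

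Let $\mathbb S$ be the unit sphere of $\theta^\perp$, and write $z=m\theta+\sqrt{1-m^2}\,x$ with $x\in\mathbb S$. Let $\nu_{m,\rho}$ be the law of $x$ given $(m,\rho)$ under $\tilde\pi$. Since $L$ does not depend on $x$, this law has density proportional to $e^{n\mathcal E(\rho z)}$.

**Lemma 6.** *Let $k\ge3$ be odd and let $m_2$ be small enough. With probability at least $1-C_\epsilon/d$, the following hold for all $|m|\le m_2$ and $\rho_0\le|\rho|\le2\rho_0$.*

*(i) For Lipschitz $\phi$, $\ \inf_t\int|\phi-t|\,\mathrm d\nu_{m,\rho}\le n^C\int|\nabla\phi|\,\mathrm d\nu_{m,\rho}$.*

*(ii) $\bar\Gamma(m,\rho):=\int\Gamma\,\mathrm d\nu_{m,\rho}\ge1$.*

*Proof.* (i) Put $e=\operatorname{sign}(\rho)\,b/|b|$ and $B=n|\rho|\sqrt{1-m^2}\,|b|$. Then $B\ge c_\epsilon n\tau=c_\epsilon d/\tau$, so $B/d$ is as large as we wish. Write

$$n\mathcal E(\rho z)=BF(x),\qquad F(x)=\langle e,x\rangle+F_1(x).$$

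By Lemmas 1 and 5, the first two derivatives of $F_1$ on the unit ball of $\theta^\perp$ are at most $C|\rho|\tau/|b|\le C\epsilon$. This is where we use $\rho_0=\epsilon^k$.

Parametrise the cap $\mathsf C=\{\langle e,x\rangle\ge1/2\}$ by $x=t+\sqrt{1-|t|^2}\,e$, with $t\perp e$. On this cap, the log-density of $t$ has Hessian at most $-BI/2$. Comparison with the smaller cap $\{\langle e,x\rangle\ge0.9\}$ gives $\nu_{m,\rho}(\mathsf C^c)\le e^{-cB+Cd}\le e^{-d}$.

The spherical Laplacian and gradient satisfy

$$\Delta F=-(d-2)\big(\langle e,x\rangle+O(\epsilon)\big),\qquad|\nabla F|^2=1-\langle e,x\rangle^2+O(\epsilon).$$

So $\Delta F+B|\nabla F|^2$ is at least 1 outside $\mathsf C$, and at least $-Cd$ everywhere. For $\phi\ge0$, integration by parts gives

$$\int_{\mathsf C^c}\phi\,\mathrm d\nu_{m,\rho}\le2\int|\nabla\phi|\,\mathrm d\nu_{m,\rho}+Cd\int_{\mathsf C}\phi\,\mathrm d\nu_{m,\rho}.$$

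Apply this to $|\phi-t|$ and use (F1) on the cap. This proves (i).

(ii) Define $\mathcal E'$ in the same way as $\mathcal E$, but with $s_j'=s(\epsilon(|a_j^\perp|^2-d)/\sqrt d)$. We have

$$|s_j-s_j'|\le\min(1,u_j^2/\sqrt d)\le d^{-1/4}|u_j|.$$

So each directional derivative of $d^{1/4}(\mathcal E-\mathcal E')$ is a bounded combination of centred means of the form in Lemma 1, with one linear factor equal to $u$. With probability at least $1-Ce^{-d}$,

$$\sup_{\mathsf B}|\nabla(\mathcal E-\mathcal E')|\le C\tau d^{-1/4}.$$

Take a grid of mesh at most $d^{-1/4}$ in $\{\rho_0\le|\rho'|\le2\rho_0\}$. For each grid point, let $\nu'_{\rho'}$ be the law on $\mathbb S$ with density proportional to $e^{n\mathcal E'(\rho'x)}$. This law depends only on $(y_j,a_j^\perp)_{j\le n}$.

Given these variables, the $u_j$ are independent and have mean $\zeta_1(y_j)=0$. They are uniformly sub-Gaussian by Assumption 1. Also, with $\partial_\theta$ the derivative in the direction $\theta$,

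$$\partial_\theta\mathcal E'(\rho'x)=\frac1n\sum_ju_j\,h_w\big(y_j,\rho'\langle x,a_j^\perp\rangle,s_j'(1-\rho'^2)\big).$$

Since $h_w$ is bounded, with probability at least $1-Cd^{1/4}e^{-c\sqrt d}$ we have, at every grid point,

$$\Big|\int\partial_\theta\mathcal E'(\rho'x)\,\nu'_{\rho'}(\mathrm dx)\Big|\le d^{1/4}n^{-1/2}=\tau d^{-1/4}.\tag{13}$$

Given $(m,\rho)$, let $\rho'$ be the nearest grid point. Then, for all $x\in\mathbb S$,

$$|\nabla\mathcal E(\rho z)-\nabla\mathcal E'(\rho'x)|\le C\tau\bar m.\tag{14}$$

The gradients of the log-densities of $\nu_{m,\rho}$ and $\nu'_{\rho'}$ therefore differ by at most $Cn\tau\bar m\le C_\epsilon B\bar m$. For small $m_2$ and large $d$, the comparison of caps in (i) gives $\nu'_{\rho'}(\mathsf C^c)\le e^{-d}$ as well. Applying (F2) on the cap gives $\mathcal W_1(\nu_{m,\rho},\nu'_{\rho'})\le C_\epsilon\bar m$.

The function $x\mapsto\partial_\theta\mathcal E(\rho z)$ is $C\tau$-Lipschitz, and $\xi\mathcal E=\partial_\theta\mathcal E+O(\tau|m|)$. Together with (13) and (14), this gives

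$$\Big|\int\xi\mathcal E\,\mathrm d\nu_{m,\rho}\Big|\le C_\epsilon\tau\bar m.$$

The divergence term in $\Gamma$ is at most $C_\epsilon n\tau^2\bar m$ in absolute value. By Lemma 4 and (4),

$$\bar\Gamma\ge n\bar m\big(c_\epsilon\bar m^{k-2}-C_\epsilon\tau\big)\ge n\tau\bar m\ge1.\qquad∎$$

### S5 Proof of Theorem 1

**Step 1: an isoperimetric inequality for $\bar\pi$.** We construct a function $\mathcal G(z,R)$ with three properties:

- $|\mathcal G|\le n^C$;
- $\mathcal G\ge1$ whenever $z\notin\mathsf N$ and $R$ is active at $z$;
- $\int\phi\,\mathcal G\,\mathrm d\tilde\pi\le n^C\int|\nabla\phi|\,\mathrm d\bar\pi$ for every Lipschitz $\phi(z)$.

If $k=1$, take $\mathcal G=\Gamma$, and use (9) and Lemma 2. If $k\ge2$, Lemma 2 covers the points outside $\mathsf N$ with $|m|\ge\rho_1/2$. It also shows that active values satisfy $|\rho|\le\rho_1$ when $|m|\le\rho_1/2$.

For even $k$, let $\psi$ be smooth, odd and non-decreasing, equal to the identity on $[-1,1]$, and constant on $[3,\infty)$. Take

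$$\mathcal G=\psi(\Gamma)\Gamma+\psi'(\Gamma)\,\xi\Gamma.$$

The third property is (9) applied to $\phi\,\psi(\Gamma)$. We have $\mathcal G\ge1$ if either $|\Gamma|\ge3$ or $\xi\Gamma\ge1$. So the second property follows from Lemma 2 and (11).

For odd $k\ge3$, take $\mathcal G=\bar\Gamma$ on $\{|m|\le m_2,\ |\rho|\le2\rho_0\}$, and $\mathcal G=\Gamma$ elsewhere. For active $\rho$ and $m_2\le|m|\le\rho_1/2$, Lemma 4 gives $\Gamma\ge n(c_\epsilon m_2^{k-1}-C_\epsilon\tau)\ge1$. Lemmas 5 and 6(ii) cover $|m|\le m_2$. The third property follows from (9), because Lemma 6(i) gives

$$\int\phi\,(\bar\Gamma-\Gamma)\,\mathrm d\nu_{m,\rho}\le n^C\inf_t\int|\phi-t|\,\mathrm d\nu_{m,\rho}\le n^C\int|\nabla\phi|\,\mathrm d\nu_{m,\rho}.$$

In every case, (8) shows that the conditional mean of $\mathcal G$ given $z\notin\mathsf N$ is at least $1/2$. Hence, for $\phi\ge0$,

$$\int_{\mathsf N^c}\phi\,\mathrm d\bar\pi\le n^C\int|\nabla\phi|\,\mathrm d\bar\pi+n^C\int_{\mathsf N}\phi\,\mathrm d\bar\pi.$$

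Combining this with Lemma 3 gives, for invariant Lipschitz $\phi$,

$$\inf_t\int|\phi-t|\,\mathrm d\bar\pi\le n^C\int|\nabla\phi|\,\mathrm d\bar\pi.\tag{15}$$

**Step 2: overlap of nearby transitions.** Let $\mathsf P$ be the kernel of $(Z^i)$, and let $|z-z'|\le n^{-3}$. The conditional laws of $R$ at $z$ and $z'$ have densities within a factor 2 of each other. By (6), each gives probability at least $n^{-C}$ to $\{\Lambda\succeq I/n\}$.

Fix such an $R$, and write $X_j=zR+\sqrt{\kappa_j}\,G_j\Lambda^{1/2}$. The conditional laws of $G_j$ at $z$ and $z'$ have densities proportional to

$$e^{-|G|^2/2}F_j(G)\qquad\text{and}\qquad e^{-|G-\Delta_j|^2/2}F_j(G).$$

Here $\log F_j$ is $C$-Lipschitz. Also $|\Delta_j|\le Cn^{-2}$, because $\kappa_j\ge c/n$. The first law has mean of norm at most $C$, by integration by parts. The two normalising constants differ by a factor at most $e^{C|\Delta_j|}$. So the relative entropy between the two laws is at most $C|\Delta_j|$.

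Summing over $j$ gives at most $C/n$, so by Pinsker's inequality the laws of $X_{1:n}$ are within $1/2$ in total variation. Step 3 of the algorithm depends only on $(R,X_{1:n})$. Therefore

$$\|\mathsf P(z,\cdot)-\mathsf P(z',\cdot)\|_{\rm TV}\le1-\alpha,\qquad\alpha=n^{-C}.\tag{16}$$

**Step 3: conductance.** The algorithm is equivariant under $(z,R)\mapsto(zO,O^\top R)$ for orthogonal $O$. So the column space of $Z^i$ is a Markov chain, and the law of $W^{i+1}$ given $Z^i$ depends only on that column space. As the marginal of a two-block Gibbs sampler, this chain is reversible with non-negative spectrum.

We follow the argument of Lovász (1999). For an invariant set $U$, put

$$U_1=\{z\in U:\mathsf P(z,U^c)<\alpha/2\},\qquad U_2=\{z\notin U:\mathsf P(z,U)<\alpha/2\},$$

and let $U_3$ be the remainder. By (16), $U_1$ and $U_2$ are at distance at least $n^{-3}$. Applying (15) to $\min\{1,n^3\operatorname{dist}(\cdot,U_1)\}$ gives $\min\{\bar\pi(U_1),\bar\pi(U_2)\}\le n^C\bar\pi(U_3)$. Hence

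$$\int_U\mathsf P(z,U^c)\,\bar\pi(\mathrm dz)\ge\frac\alpha4\,\bar\pi(U_3)\ge n^{-C}\min\{\bar\pi(U),\bar\pi(U^c)\}.$$

By Cheeger's inequality (Lawler and Sokal, 1988), the spectral gap is at least a constant times the squared conductance. So the chain of column spaces has gap at least $n^{-C}$.

**Step 4: arbitrary starting points.** Since $\mathbb E|G_j|\le C\sqrt d$, the event $\{\Lambda\succeq I/n,\ \sum_j|G_j|\le n^2\}$ has probability at least $n^{-C}$ in each iteration, from every state. It therefore occurs within $n^C\log(2/\delta)$ iterations, except with probability $\delta/2$.

On this event the von Mises–Fisher parameter has norm at most $n^C$. Since $\bar\pi\ge e^{-Cn}\mu$, the next state has density at most $e^{n^C}$ with respect to $\bar\pi$. After $t$ further iterations, its column space is within $e^{n^C}(1-n^{-C})^t$ of stationarity in total variation. This proves (a).

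**Step 5: exactness.** Given $\Lambda=0$, the matrix $W=ZO$ has prior $\mu$ and likelihood $\prod_jf_j(W)$. So $\Pi(\cdot\mid\mathsf E)=\pi$.

Let $\mathcal Z_0$ and $\mathcal Z_1$ be the marginal likelihoods under the parts $P=I$ and $P\neq I$ of $\varpi$. Then $\Pi(\mathsf E)=\mathcal Z_0/(\mathcal Z_0+\mathcal Z_1)$. Both are probability densities for $y_{1:n}$ given $a_{1:n}$. Both are unchanged by a common rotation of the covariates, so the law of their ratio does not depend on $\theta$.

We may therefore draw $\theta$ from $\mu$. The responses then have density $\mathcal Z_0$, and $\mathbb E[\mathcal Z_1/\mathcal Z_0]=1$. By Markov's inequality, $\Pi(\mathsf E)\ge\delta'/(1+\delta')$ with probability at least $1-\delta'$. This proves (b). ∎
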